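\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\F}{\mathrm F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Rotated Low-rank Factors for Optimal Memory Efficient Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
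\maketitle

\begin{abstract}
Low-rank optimizers such as MoFaSGD train an $m\times n$ matrix, $m\le n$, with $O((m+n)r)$ memory. They multiply stochastic gradients by thin matrices and take steps of rank $r$. MoFaSGD was stated to reach nuclear-norm stationarity at a dimension-free rate. We show that this statement is false, and we determine the optimal rate for methods of this kind. Our method, Rotated Factor SGD (RoFaSGD), uses each gradient to rotate its two factors into one another, and its expected step acts as a full-rank spectrally normalized step. With smoothness $L$, initial gap $\Delta$ and Frobenius variance $\sigma^2$, it finds an $\epsilon$-stationary point from $O((m^2/r)L\Delta\sigma^2\epsilon^{-4})$ samples, for every $r\le m/\ln(em)$ and with no assumption on the rank of the gradients. This is a factor $(m/r)^2$ below the best previous bound we know for rank-$r$ state and updates. The guarantee extends to heavy-tailed noise. We also prove that every randomized algorithm needs $\Omega(m^2L\Delta\sigma^2\epsilon^{-4})$ gradient--vector products when $n$ is large, even with unlimited memory and on square matrices. RoFaSGD attains this bound up to a constant for $\epsilon\le\sigma/\sqrt m$, already with $O(m+n)$ memory. Its number of rank-$r$ updates is optimal up to logarithms.
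\end{abstract}

\section{Introduction}

Optimizer states and gradient buffers take up much of the memory used to train a large model. Muon \citep{muon} stores a full momentum matrix and moves along its polar factor. \citet{mofasgd} proposed MoFaSGD as a low-rank counterpart. It stores $O((m+n)r)$ numbers and takes steps of rank $r$. After initialization it reads a gradient $G$ only through products $GV$ and $G^\top U$ with $r$ columns, so it needs no persistent gradient buffer either.

The main theorem of that paper (Theorem 4.5 there) states that, if the first gradient has rank at most $r$ and the momentum decay is at most $1/3$, then
\begin{equation}\label{eq:claimed}
\frac1T\sum_t\E\|\nabla\cL(W_t)\|_*\le O\Big(\frac{\Delta}{\eta T}+\eta L+\frac{\sigma}{\sqrt T}\Big)
\end{equation}
for every step size $\eta\le1$. The proof takes batches of size $T$. We will see that \eqref{eq:claimed} fails on a noiseless quadratic. The best guarantee we know for a method with rank-$r$ state and updates in this geometry is that of \citet{dram}. It needs $(m/r)^3$ times as many samples as Muon.

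\paragraph{Challenges in Low-rank Spectral Descent.} Three obstacles stand in the way of a sharp rate. A subspace that is fitted to past gradients may never find a missing direction. A normalized step of rank $r$ may collect only an $r/m$ fraction of the nuclear norm, while the descent inequality charges it the curvature of a full step. Finally, Muon averages the noise away before it normalizes, and that average does not fit in the available memory.

\subsubsection*{Contributions}
We study three questions.
\begin{itemize}
\item[\textbf{(Q1)}] Can the mean gradient be spectrally normalized without storing an estimate of it?
\item[\textbf{(Q2)}] How many samples and gradient--vector products does nuclear-norm stationarity require, and does more memory reduce the number of products?
\item[\textbf{(Q3)}] How many rank-$r$ updates does it require?
\end{itemize}
RoFaSGD answers (Q1). Starting from a Gaussian matrix $U$ and from $V=0$, it applies, for each sample $G$, the implicit step
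\begin{equation}\label{eq:rotation}
U^+=U-\tau GV^+,\qquad V^+=V+\tau G^\top U^+ .
\end{equation}
A subspace tracker uses the same two products with equal signs, which amplifies the leading singular directions. With opposite signs the step is a damped rotation, and no direction is amplified. Stopping at a suitable random time gives a rank-$r$ step whose mean collects a constant fraction of the whole nuclear norm.

Theorem~\ref{thm:upper} turns this into a convergence rate, and Theorem~\ref{thm:lower} gives lower bounds. Together they answer (Q2) with $\Theta(m^2L\Delta\sigma^2\epsilon^{-4})$ products, whatever the memory, and (Q3) with $\widetilde\Theta((m/r)L\Delta\epsilon^{-2})$ updates. Table~\ref{tab:compare} compares the bounds.

\begin{table}[t]
\centering
\caption{Cost of reaching $\E\|\nabla\cL\|_*\le\epsilon$ under Assumptions~\ref{as:smooth} and~\ref{as:noise} with $p=2$, for small $\epsilon$ and up to constants. Samples and products are in units of $L\Delta\sigma^2\epsilon^{-4}$. Reading a whole gradient counts as $m$ products.}
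\label{tab:compare}
\begin{tabular}{lcccc}
\toprule
Method & State & Update rank & Samples & Products\\
\midrule
Muon (full-rank case of \citealp{dram}) & $mn$ & $m$ & $m$ & $m^2$\\
SGD \citep{gl} & none & $m$ & $m^2$ & $m^3$\\
DRAM \citep{dram} & $(m+n)r$ & $r$ & $m^4/r^3$ & $m^4/r^2$\\
RoFaSGD (Corollary~\ref{cor:cost}) & $(m+n)r$ & $r$ & $m^2/r$ & $m^2$\\
\midrule
Lower bound (Theorem~\ref{thm:lower}) & any & any & & $m^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Subspace Optimization.} GaLore \citep{galore} keeps its moments in a leading singular subspace of the gradient. \citet{golore} showed that noise can stop it from converging, and restored convergence with random subspaces. GUM \citep{gum} converges with Muon steps, but a layer must sometimes hold a full momentum. DRAM \citep{dram} mixes leading and random directions. Under our assumptions with $p=2$, its best stated bound at total rank $r$ is
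\[
O\Big(\frac mr\Big[\sqrt{L\Delta/T}+(rL\Delta\sigma^2/T)^{1/4}\Big]\Big)
\]
after $T$ samples. PMRC \citep{pmrc} adds the full residual gradient to a projected Muon step. It controls the nuclear norm inside the subspace and the Frobenius norm outside it. The SGD row of Table~\ref{tab:compare} comes from the classical Frobenius bound and $\|\cdot\|_*\le\sqrt m\|\cdot\|_\F$.

\paragraph{Lower Bounds.} Chain constructions for nonconvex problems are due to \citet{carmon} and \citet{arjevani}. \citet{zhanglin} and \citet{hubler} determine the sample complexity of Muon when whole gradients are observed and the noise is measured in the nuclear norm. Building on a technique they credit to Jin, \citet{zhanglin} hide each link of the chain in a saturated correlation and bound progress by a divergence argument. Our proof has the same outline. The cost of reading a Gaussian matrix through adaptive products is computed as in \citet{simchowitz}. Our problem needs a dense hidden matrix for every link, and on a square layer these cannot occupy disjoint entries. We therefore let all links share one block, and record progress in a separate row.

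\paragraph{Randomized Matrix Functions.} Products of random short rotations simulate the evolution generated by their mean. This is the idea of qDRIFT \citep{campbell}, and it has been developed into randomized singular value transformation \citep{rqsvt}. Sampling the degree of a series with an importance weight is also established \citep{rhee,tosta}. We borrow both ideas. The estimate we need is of a different kind from a uniform approximation bound: it controls alignment in the nuclear norm through the trace of the damping, and it allows unbounded samples.

\paragraph{Positioning RoFaSGD.} RoFaSGD keeps the memory order, the two gradient products and the update rank of MoFaSGD. It changes the factor recursion, as the counterexample requires of some part of the method. It also multiplies each sample by several successive thin matrices, where MoFaSGD uses one pair.

\section{Preliminaries}

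\paragraph{Notation and Conventions.} We assume $m\le n$. We write $\|\cdot\|_2$, $\|\cdot\|_\F$, $\|\cdot\|_*$ and $\|\cdot\|_{S_p}$ for the spectral, Frobenius, nuclear and Schatten-$p$ norms, and $\ip XY=\tr X^\top Y$. A Gaussian matrix has independent standard normal entries. A \emph{product} is one evaluation of $Gv$ or $G^\top u$ for a sampled gradient $G$. Memory counts real numbers other than the weights and the oracle's own workspace. The letters $c$ and $C$ denote positive absolute constants.

\subsection*{Tangent Space Momentum}
MoFaSGD starts from the rank-$r$ truncated SVD $U_0\Sigma_0V_0^\top$ of $G_0$, and iterates
\begin{align*}
\hat G_t&=U_tU_t^\top G_t+G_tV_tV_t^\top-U_tU_t^\top G_tV_tV_t^\top,\\
U_{t+1}\Sigma_{t+1}V_{t+1}^\top&=\operatorname{SVD}_r(\beta U_t\Sigma_tV_t^\top+\hat G_t),\qquad
W_{t+1}=W_t-\eta U_{t+1}V_{t+1}^\top .
\end{align*}
One tangent projection costs $2r$ products.

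\subsection*{Damped Rotations}
For $X\in\R^{m\times n}$ define
\begin{equation}\label{eq:R}
J(X)=\begin{pmatrix}0&-X\\X^\top&0\end{pmatrix},\quad
R(X)=(I-J(X))^{-1}=\begin{pmatrix}(I+XX^\top)^{-1}&-(I+XX^\top)^{-1}X\\X^\top(I+XX^\top)^{-1}&(I+X^\top X)^{-1}\end{pmatrix}.
\end{equation}
Since $J(X)$ is skew-symmetric, $\|R(X)\|_2\le1$. Step \eqref{eq:rotation} multiplies the stacked matrix $(U;V)$ by $R(\tau G)$.

For a square matrix $M$ of order $m+n$, let $[M]\in\R^{m\times n}$ be the transpose of its lower left block. Call $M$ \emph{balanced} if $FMF=M^\top$, where $F=\diag(I_m,-I_n)$. The matrices $R(X)$ are balanced, and so are linear combinations and powers of balanced matrices. The skew-symmetric part of a balanced matrix $M$ is $J([M])$.

\section{Rotated Factor SGD with Spectral Normalization in Expectation}

Section~\ref{sec:alg} describes the method, and Section~\ref{sec:theory} states the guarantees. All proofs are in the appendix.

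\subsection{The RoFaSGD Algorithm}\label{sec:alg}

Algorithm~\ref{alg:main} takes a rank $r$, a maximal batch size $B$, a step size $\eta$, and the noise parameters $p,\sigma$ of Assumption~\ref{as:noise}. From them we set
\begin{equation}\label{eq:params}
a=\frac mB,\qquad \gamma=\sigma a^{-1/p},\qquad \beta=e^{-3/B},\qquad
\ell_j=\ln\frac{eB}{j},\qquad \Lambda=\sum_{j=1}^B\frac{\ell_j^2}{j}\le\ln^3(eB).
\end{equation}

\begin{algorithm}[t]
\caption{\textbf{RoFaSGD}: Rotated Factor Stochastic Gradient Descent}
\label{alg:main}
\begin{algorithmic}[1]
\For{$t=0,\dots,T-1$}
\State Draw a sample $G$ at $W_t$ and a Gaussian $\Omega\in\R^{m\times3}$; set $\tau\gets(\gamma+a^{-1/2}\|G^\top\Omega\|_\F)^{-1}$
\State Draw $N\in\{1,\dots,B\}$ with $\Prob(N=j)=\ell_j^2/(j\Lambda)$; set $w_t\gets\Lambda\beta^N/\ell_N^2$
\State Draw a Gaussian $A_t\in\R^{m\times r}$; set $(U;V)\gets(A_t;0)$
\For{$j=1,\dots,N$}
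\State Draw a sample $G_j$ at $W_t$; set $(U;V)\gets\textsc{Rotate}(\tau G_j,(U;V))$
\EndFor
\State $W_{t+1}\gets W_t-\eta D_t$, where $D_t=(w_t/r)A_tV^\top$
\EndFor
\Statex
\Function{Rotate}{$X,Z$}
\State Run conjugate residuals on $(I-J(X)^2)Z'=Z$, from zero, until $\|\text{residual}\|_\F\le B^{-3}\|Z\|_\F$
\State \Return $(I+J(X))Z'$
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsubsection*{Motivation: Normalization by Rotation}
Consider a fixed gradient with a singular value $s$. After $j$ small rotations, the corresponding component of $V$ is about $\sin(j\tau s)$ times the initial component of $U$. For $0<\theta<2\pi$ we have $\sum_{j\ge1}\sin(j\theta)/j=(\pi-\theta)/2$, which is nearly constant for small $\theta$. Weighting time $j$ by $1/j$ therefore equalizes the singular values. With independent samples, the expected product of the rotations is a power of the expected rotation. The noise is thus averaged before normalization, although no average is stored.

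\subsubsection*{Efficient Factor Updates}
Because $(I-J)(I+J)=I-J^2$, the function \textsc{Rotate} returns $R(X)Z$ with Frobenius error at most $B^{-3}\|Z\|_\F$. The solver treats $Z$ as one vector under the Frobenius inner product. It stores a fixed number of $(m+n)\times r$ matrices. It touches the sample only by applying $J(G)$, that is, by forming $GV$ and $G^\top U$.

\subsubsection*{From Factors to Low-rank Updates}
The law of $N$ and the weight $w_t$ give time $j$ the coefficient $\beta^j/j$ in expectation. Short runs are cheap, so the factor $\ell_j^2$ makes them more frequent. This choice keeps logarithms out of the sample complexity.

\subsection{Convergence and Theoretical Analysis}\label{sec:theory}

We minimize $\cL(W)=\E_\xi\cL(W,\xi)$ over $\R^{m\times n}$. A sample at $W$ is $G=\nabla\cL(W,\xi)$ with a fresh, independent $\xi$.

\subsubsection*{Definitions and Assumptions}

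\begin{assumption}\label{as:smooth}
For all $W,W'$ we have $\|\nabla\cL(W)-\nabla\cL(W')\|_*\le L\|W-W'\|_2$. Moreover, $\cL(W_0)-\inf\cL\le\Delta$.
\end{assumption}

\begin{assumption}\label{as:noise}
There are $p\in[1,2]$ and $\sigma>0$ such that a sample $G$ at any $W$ satisfies $\E G=\nabla\cL(W)$ and $\E\|G-\nabla\cL(W)\|_{S_p}^p\le\sigma^p$.
\end{assumption}

The smoothness condition and the case $p=1$ are the assumptions of \citet{mofasgd}. The case $p=2$ is bounded Frobenius variance. For every $p$, Assumption~\ref{as:noise} is weaker than the same moment bound in the nuclear norm.

For the lower bound, a \emph{product algorithm} works in rounds. In each round it draws a sample at a point of its choice, or selects an earlier sample, and it observes one product with a vector of its choice. It may be adaptive and randomized, and its memory and computation are unlimited. It finally outputs an arbitrary point $\hat W$.

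\subsubsection*{Proof Outline}
The upper bound has three steps. First, the mean step is, up to a small error, a block of a matrix logarithm. We write this logarithm as an integral of resolvents and count singular values at each scale, which shows that noise costs only the trace of the damping (Lemmas~\ref{lem:log} and~\ref{lem:align}). Second, although one step can be large, any $K\approx\Lambda m/r$ consecutive steps have a sum of spectral norm $O(K)$ (Lemma~\ref{lem:window}). Third, we apply the descent inequality once per window of $K$ steps.

For the lower bounds, we hide about $L\Delta/\epsilon^2$ matrices with orthonormal rows. An algorithm must align its weights with each of them in turn. Each alignment takes $\Omega(m^2\sigma^2/\epsilon^2)$ products, and $\Omega(m/r)$ updates of rank $r$.

\subsubsection*{Results}
We begin with the failure of \eqref{eq:claimed}.

\begin{proposition}\label{prop:counter}
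For every $r$ there is a convex quadratic on $\R^{2r\times2r}$ with $L=5$, $\Delta=1/2$ and $\rank\nabla\cL(W_0)=r$ that has the following property. For every momentum decay in $[0,1)$ and all but countably many $\eta>0$, MoFaSGD with exact gradients satisfies $\|\nabla\cL(W_t)\|_*\ge1/2$ for all $t$.
\end{proposition}

With $\eta$ of order $T^{-1/2}$, this contradicts \eqref{eq:claimed}. The proof of Lemma D.5 in \citet{mofasgd} sums errors of size $\eta Lt$ over $t\le T$ and records a total of order $\eta LT$, which loses a factor $T$. Our main result replaces that guarantee.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:smooth} and~\ref{as:noise} hold. Let $1\le r\le m/\ln(em)$, $B\ge400^2m$, $K=\lceil\Lambda m/r\rceil$, $T\ge K$ and $\eta=\sqrt{\Delta/(LKT)}$. Then Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\cL(W_t)\|_*\le C\sqrt{\frac{m}{r}\cdot\frac{\Lambda L\Delta}{T}}+120\,\sigma\Big(\frac mB\Big)^{1-1/p}.
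\end{equation}
It uses $O((m+n)r)$ memory and updates of rank at most $r$. In expectation, one iteration uses at most $6B/\Lambda$ samples and $C\kappa rB/\Lambda$ products, where $\kappa=\ln B/\ln(B/m)$.
\end{theorem}

\begin{corollary}\label{cor:cost}
Let also $p>1$ and $\epsilon\le\min\{\sigma,\sqrt{L\Delta}\}$, and take $B=\lceil m(400\sigma/\epsilon)^{p/(p-1)}\rceil$. After $T=O((m/r)\Lambda L\Delta\epsilon^{-2})$ updates, a uniformly chosen iterate $\hat W$ has $\E\|\nabla\cL(\hat W)\|_*\le\epsilon$. The expected total cost is
\[
O\Big(\frac{m^2}{r}\,\frac{L\Delta}{\epsilon^2}\Big(\frac\sigma\epsilon\Big)^{\frac p{p-1}}\Big)\ \text{samples}
\qquad\text{and}\qquad
O\Big(\kappa m^2\,\frac{L\Delta}{\epsilon^2}\Big(\frac\sigma\epsilon\Big)^{\frac p{p-1}}\Big)\ \text{products},
\]
with constants depending only on $p$. Here $\kappa\le\ln(em)$ always, and $\kappa\le2$ if $\epsilon\le\sigma m^{-(p-1)/p}$.
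\end{corollary}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ for which the following holds. Suppose that $2\le m\le n$ and
\[
\epsilon\le c\min\{\sigma,\sqrt{L\Delta}\},\qquad n\ge C\,\frac{L\Delta}{\epsilon^2}\ln\frac{mL\Delta\sigma}{\epsilon^3}.
\]
Consider all problems satisfying Assumptions~\ref{as:smooth} and~\ref{as:noise} with $p=2$ and $W_0=0$.
\begin{enumerate}
\item[(a)] If a product algorithm achieves $\E\|\nabla\cL(\hat W)\|_*\le\epsilon$ on every problem, then on some problem it uses at least $c\,m^2L\Delta\sigma^2\epsilon^{-4}$ products in expectation.
\item[(b)] Suppose a randomized algorithm observes the whole exact gradient at each iterate and satisfies $\rank(W_{t+1}-W_t)\le r$. If it achieves $\E\min_{t\le T}\|\nabla\cL(W_t)\|_*\le\epsilon$ on every problem, then $T\ge c\,(m/r)L\Delta\epsilon^{-2}$.
\end{enumerate}
\end{theorem}

\begin{remark}
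Assume the conditions of Theorem~\ref{thm:lower} and $\epsilon\le\sigma/\sqrt m$. The minimax number of products is then $\Theta(m^2L\Delta\sigma^2\epsilon^{-4})$, and RoFaSGD attains it at every admissible rank, including $r=1$. Its sample count is consequently optimal among methods that spend $O(r)$ products per sample. By part (b), the first term of \eqref{eq:main} is optimal up to the factor $\sqrt\Lambda$. A rank budget above $m/\ln(em)$ can be lowered to that value. This leaves the product bound unchanged and costs a factor $O(\ln(em))$ in samples and updates.
\end{remark}

\section{Conclusion}

The gradient products behind MoFaSGD suffice for optimal nuclear-norm convergence when they are used to rotate the factors. For small $\epsilon$, the resulting method matches the product complexity of full Muon while storing only a few thin matrices, and no algorithm does better in the worst case.

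\paragraph{Limitations and Future Directions.} This work is theoretical. We ran no experiments, and our constants are large. The method needs the problem parameters, and it must keep each sample available for an expected $O(\kappa)$ rounds of products. The product lower bound concerns Frobenius variance with $\epsilon\lesssim\sigma$. We do not claim that the product count is optimal for $p<2$, under the stronger assumption of nuclear-norm variance, or without noise. It is also open whether one tangent projection per sample is enough, and whether the factor $\Lambda$ in the number of updates can be removed.

\appendix
\section{Proofs and Technical Details}

\subsection{Mathematical Tools}
We use the following standard results.
\begin{enumerate}
\item[(T1)] If $\|M\|_2\le1$, there is a unitary $\mathcal U$ on a larger complex Hilbert space such that $M^j$ is the compression of $\mathcal U^j$ for all $j\ge0$ \citep{nagy}.
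\item[(T2)] For $q\ge2$, $\frac12(\|X+Y\|_{S_q}^2+\|X-Y\|_{S_q}^2)\le\|X\|_{S_q}^2+(q-1)\|Y\|_{S_q}^2$ \citep{bcl}. With Jensen's inequality, this gives $\E\|\sum_tX_t\|_{S_q}^2\le2(q-1)\sum_t\E\|X_t\|_{S_q}^2$ for martingale differences $X_t$.
\item[(T3)] For a symmetric operator with spectrum in $[1,h^2]$, the conjugate residual method stores a fixed number of vectors and applies the operator once per step. It minimizes the residual over the Krylov space, so $i$ steps reduce the residual by a factor of at most $2(\frac{h-1}{h+1})^i$ \citep[Chapter 6]{saad}.
\item[(T4)] Let $M$ be a random matrix with $m$ rows. If $\E\exp(\|M^\top x\|^2/v)\le e^u$ for every unit vector $x$, then $\E\|M\|_2^2\le4v(u+m\ln5)$. This follows from Jensen's inequality and a $1/2$-net of size at most $5^m$.
\item[(T5)] For probability measures $\Prob,\Prob_0$ and an event $\mathcal E$, data processing gives $\Prob(\mathcal E)\ln(1/\Prob_0(\mathcal E))\le\mathrm{KL}(\Prob\|\Prob_0)+\ln2$.
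\end{enumerate}

\subsection{The Counterexample}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $X$ and $Y$ be the diagonal $r\times r$ blocks of $W$. Take $W_0=0$ and
\[
\cL(W)=\frac{\|X-I\|_\F^2+\|Y-X\|_\F^2}{2r},\qquad \nabla\cL(W)=\frac1r\diag(2X-Y-I,\ Y-X).
\]
The claims about $L$, $\Delta$ and the first gradient are immediate. Suppose that $W_t=\diag(x_tI,0)$ and that $U_t$ and $V_t$ both span the first $r$ coordinates. The tangent projection deletes the second diagonal block of the gradient. With decay $\beta$, the new momentum is therefore $\diag(\rho_tI,0)/r$, where
\[
\rho_t=\beta\rho_{t-1}+2x_t-1,\qquad\rho_{-1}=-1 .
\]
If $\rho_t\ne0$, the two spans are unchanged and $x_{t+1}=x_t-\eta\operatorname{sign}\rho_t$. Since every $x_i$ is an integer multiple of $\eta$, we have $\rho_t=\eta P(\beta)-\sum_{i=0}^{t+1}\beta^i$ for a polynomial $P$ with integer coefficients. For fixed $\beta$, only countably many $\eta$ make any such expression vanish. For all other $\eta$ the induction never stops, and $\|\nabla\cL(W_t)\|_*=|2x_t-1|+|x_t|\ge1/2$.
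\end{proof}

\subsection{Convergence Proofs}

We work under the hypotheses of Theorem~\ref{thm:upper}. In particular $\sqrt a\le1/400$ and $1\le\Lambda\le B$. Let $\cF_t$ be the history before iteration $t$, and let $\bar G_t=\nabla\cL(W_t)$.

\paragraph{Run Lengths and Weights.} We have
\begin{equation}\label{eq:weights}
w_t\le\Lambda,\qquad \E w_t^2\le\Lambda\sum_{j=1}^B\frac1{j\ell_j^2}\le4\Lambda,\qquad
\E N=\frac1\Lambda\sum_{j=1}^B\ell_j^2\le\frac B\Lambda\int_0^1\ln^2\frac ex\,dx=\frac{5B}\Lambda .
\end{equation}
For the middle bound, note that for each integer $i\ge1$ the indices with $i\le\ell_j<i+1$ have $\sum1/j\le2$.

\paragraph{Exact Rotations.} With the samples of iteration $t$, put
\[
\Phi_t=[R(\tau G_N)\cdots R(\tau G_1)],\qquad D_t^\circ=\frac{w_t}rA_tA_t^\top\Phi_t .
\]
This is the step that exact solves would produce. We have $\|\Phi_t\|_2\le1$, and $A_t$ is independent of $(\cF_t,w_t,\Phi_t)$. Each $R(\tau G_j)$ is a contraction, so the accumulated solver error is at most $((1+B^{-3})^B-1)\|A_t\|_\F\le2B^{-2}\|A_t\|_\F$. Since $\E\|A_t\|_\F^4\le3m^2r^2$,
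\begin{equation}\label{eq:solver}
\E\big[\|D_t-D_t^\circ\|_2^2\mid\cF_t\big]^{1/2}\le\frac{2\sqrt3\,\Lambda m}{B^2}\le\frac1{50}.
\end{equation}

\paragraph{The Scale $\tau$.} Condition on $\cF_t$, and let $G$ be the sample that defines $\tau$. The ratio $\|G^\top\Omega\|_\F/\|G\|_2$ dominates the length of a Gaussian vector in $\R^3$, whose reciprocal has mean $\sqrt{2/\pi}<1$. Hence $\E\tau\|G\|_2\le\sqrt a$. Also $\E\|G-\bar G_t\|_\F\le\sigma$ and $\tau\sigma\le\sigma/\gamma\le\sqrt a$. It follows that
\begin{equation}\label{eq:tau}
\E\tau\|\bar G_t\|_2\le2\sqrt a,\qquad \E\frac1\tau\le\gamma+\frac2{\sqrt a}\big(\|\bar G_t\|_*+\sigma\big).
\end{equation}

The first lemma is deterministic.

\begin{lemma}\label{lem:log}
Let $M$ be balanced with $\|M\|_2\le1$. Let $\lambda_0>0$ and $H=\sum_{j\ge1}(1+\lambda_0)^{-j}M^j/j$. Then $\|[H]\|_2\le\pi/2$ and
\[
\ip{[M]}{[H]}\ge\tfrac15\big(\|[M]\|_*-m\lambda_0-\tr(I-M)\big).
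\]
\end{lemma}

\begin{proof}
By (T1), $H$ is a compression of $-\log(I-\mathcal U/(1+\lambda_0))$. For $|z|<1$, the imaginary part of $\log(1-z)$ is at most $\pi/2$ in absolute value. So the skew-symmetric part $J([H])$ of $H$ has norm at most $\pi/2$.

Write $M=I-P+J$, where $J=J([M])$ and $P$ is symmetric. Since $M$ is a contraction, $P\succeq0$. For $\lambda>0$ let
\[
Q_\lambda=(\lambda I+P-J)^{-1}=\sum_{j\ge0}(1+\lambda)^{-j-1}M^j .
\]
As $\ip JI=0$, termwise integration gives
\begin{equation}\label{eq:integral}
2\ip{[M]}{[H]}=\ip JH=\int_{\lambda_0}^\infty\ip J{Q_\lambda}\,d\lambda .
\end{equation}
Put $P_\lambda=\lambda I+P$. Let $s_1\ge s_2\ge\cdots$ be the singular values of the skew-symmetric matrix $\tilde J=P_\lambda^{-1/2}JP_\lambda^{-1/2}$. The skew-symmetric part of $(I-\tilde J)^{-1}$ is $\tilde J(I+\tilde J^\top\tilde J)^{-1}$, so
\[
\ip J{Q_\lambda}=\ip{\tilde J}{(I-\tilde J)^{-1}}=\sum_i\frac{s_i^2}{1+s_i^2}.
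\]
Let $n_J(\lambda)$ and $n_P(\lambda)$ count the singular values of $J$ and $P$ that exceed $\lambda$. Let $\Pi$ be the spectral projector of $P$ for $[0,\lambda]$. The matrix $J-\Pi J\Pi$ has rank at most $2n_P(\lambda)$. Hence $\Pi J\Pi$ has at least $n_J(\lambda)-2n_P(\lambda)$ singular values above $\lambda$. Its $i$th singular value is at most $2\lambda s_i$, because $\|\Pi P_\lambda^{1/2}\|_2^2\le2\lambda$. So at least that many of the $s_i$ exceed $1/2$, and
\[
\ip J{Q_\lambda}\ge\tfrac15\big(n_J(\lambda)-2n_P(\lambda)\big).
\]
Each singular value of $[M]$ occurs twice in $J$, so $\int_{\lambda_0}^\infty n_J\ge2\|[M]\|_*-2m\lambda_0$. Also $\int_0^\infty n_P=\tr P=\tr(I-M)$. Substituting into \eqref{eq:integral} proves the lemma.
\end{proof}

\begin{lemma}[Alignment]\label{lem:align}
The mean step $\bar D_t=\E[D_t\mid\cF_t]$ satisfies
\[
\|\bar D_t\|_2\le2,\qquad \ip{\bar G_t}{\bar D_t}\ge\tfrac1{10}\|\bar G_t\|_*-12\sigma a^{1-1/p}.
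\]
Moreover, $\|\E[w_t\Phi_t\mid\cF_t]\|_2\le2$.
\end{lemma}

\begin{proof}
Condition on $\cF_t$ and $\tau$, and drop the index $t$. Let $M=\E R(\tau G)$ for a fresh sample $G$. This is a balanced contraction. By independence,
\[
\E D^\circ=\E[w\Phi]=\sum_{j=1}^B\frac{\beta^j}j[M^j].
\]
Define $H$ as in Lemma~\ref{lem:log}, with $\lambda_0=1/\beta-1\le5/B$. Since $\sum_{j>B}\beta^j/j\le e^{-3}/3\le1/50$, the displayed matrix is within $1/50$ of $[H]$ in spectral norm. Together with \eqref{eq:solver}, this proves both norm bounds.

Let $\phi(\theta)=\min\{\theta,\theta^2\}$. For a matrix $X$ with singular values $\theta_i(X)$, let $\omega(X)=\sum_i\phi(\theta_i(X))$. From \eqref{eq:R},
\[
\|X-[R(X)]\|_*=\sum_i\frac{\theta_i^3}{1+\theta_i^2}\le\omega(X),\qquad
\tr(I-R(X))=2\sum_i\frac{\theta_i^2}{1+\theta_i^2}\le2\omega(X).
\]
Weyl's inequality gives $\theta_{2i}(X+X')\le\theta_{2i-1}(X+X')\le\theta_i(X)+\theta_i(X')$. Since $\phi(x+y)\le2\phi(x)+2\phi(y)$, we get $\omega(X+X')\le4\omega(X)+4\omega(X')$. Using $\phi(\theta)\le\theta^2$ for the mean and $\phi(\theta)\le\theta^p$ for the noise,
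\[
\bar\omega:=\E\,\omega(\tau G)\le4\tau^2\|\bar G\|_2\|\bar G\|_*+4\tau^p\sigma^p .
\]
We have $\|\tau\bar G-[M]\|_*\le\bar\omega$ and $\tr(I-M)\le2\bar\omega$. Lemma~\ref{lem:log} now yields
\[
\tau\ip{\bar G}{[H]}\ge\tfrac15\big(\tau\|\bar G\|_*-m\lambda_0-3\bar\omega\big)-\tfrac\pi2\bar\omega .
\]
As $4(3/5+\pi/2)<9$, this gives
\[
\ip{\bar G}{[H]}\ge\Big(\frac15-9\tau\|\bar G\|_2\Big)\|\bar G\|_*-\frac a\tau-9\tau^{p-1}\sigma^p .
\]
Average over $\tau$, using \eqref{eq:tau}, $\tau\le1/\gamma$ and $\sqrt a\le a^{1-1/p}$. The result is at least $(1/5-20\sqrt a)\|\bar G\|_*-12\sigma a^{1-1/p}$. Finally, $\bar D$ is within $2/50$ of $\E[H]$, the mean of the block $[H]$, and $1/5-1/20-2/50>1/10$.
\end{proof}

\begin{lemma}[Displacement over a window]\label{lem:window}
For every set $\mathcal I$ of at most $K$ consecutive iterations, $\E\|\sum_{t\in\mathcal I}D_t\|_2^2\le CK^2$.
\end{lemma}

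\begin{proof}
All sums below run over $\mathcal I$. Let $X_t=w_t\Phi_t-\E[w_t\Phi_t\mid\cF_t]$, and write
\[
D_t=(D_t-D_t^\circ)+\E[w_t\Phi_t\mid\cF_t]+X_t+w_t\big(A_tA_t^\top/r-I\big)\Phi_t .
\]
The sums of the first two terms are controlled by \eqref{eq:solver} and Lemma~\ref{lem:align}.

For the third term, take $q=2\ln(em)$, so that $\|\cdot\|_2\le\|\cdot\|_{S_q}\le\sqrt e\,\|\cdot\|_2$. By (T2), \eqref{eq:weights} and $\ln(em)\le m/r$,
\[
\E\Big\|\sum X_t\Big\|_2^2\le C\ln(em)K\Lambda\le CK^2 .
\]

For the fourth term, let $A_t'$ be independent copies of $A_t$ that are independent of the whole run. By Jensen's inequality, replacing $I$ by $A_t'A_t'^\top/r$ can only increase the second moment of the sum. The matrices $A_t^\pm=(A_t\pm A_t')/\sqrt2$ are independent and Gaussian, and
\[
A_tA_t^\top-A_t'A_t'^\top=A_t^+(A_t^-)^\top+A_t^-(A_t^+)^\top .
\]
Changing the sign of every $A_t'$ exchanges the two terms. It therefore suffices to show that $S=\sum w_tA_t^+(A_t^-)^\top\Phi_t$ satisfies $\E\|S\|_2^2\le Cr^2K^2$.

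Condition on all the $w_t$ and $A_t^+$. Let $\Gamma$ be the spectral norm of the horizontal concatenation of the matrices $w_tA_t^+$. Each $A_t^-$ is still Gaussian, and it is independent of $(\Phi_s)_{s\le t}$ and $(A_s^-)_{s<t}$. For a unit vector $x\in\R^m$ we can thus write
\[
S^\top x=\sum c_t\Phi_t^\top g_t,\qquad c_t=w_t\|(A_t^+)^\top x\|,\qquad \sum c_t^2\le\Gamma^2,
\]
where $g_t\in\R^m$ is Gaussian and independent of $\Phi_t$ and of the earlier terms. For fixed $y$, $\|\Phi\|_2\le1$ and $v>2c_t^2$, Gaussian integration along the singular directions of $\Phi$ gives
\[
\E\exp\frac{\|y+c_t\Phi^\top g_t\|^2}{v}\le\Big(\frac v{v-2c_t^2}\Big)^{m/2}\exp\frac{\|y\|^2}{v-2c_t^2}.
\]
Apply this from the last term to the first, starting with $v=4\Gamma^2$. The denominator never falls below $2\Gamma^2$, and the prefactors telescope. Hence $\E\exp(\|S^\top x\|^2/(4\Gamma^2))\le2^{m/2}$. By (T4), the conditional expectation of $\|S\|_2^2$ is at most $32m\Gamma^2$.

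Now condition only on the $w_t$. Since $w_t\le\Lambda$,
\[
\E\exp\frac{\sum c_t^2}{4\Lambda^2}=\prod\Big(1-\frac{w_t^2}{2\Lambda^2}\Big)^{-r/2}\le\exp\frac{r\sum w_t^2}{2\Lambda^2}.
\]
Then (T4) and \eqref{eq:weights} give $\E\Gamma^2\le26m\Lambda^2+32rK\Lambda$. Since $m\Lambda\le rK$, we conclude that $\E\|S\|_2^2\le Cr^2K^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider a window $s\le t<s'$ of length at most $K$. Smoothness gives
\[
\cL(W_{s'})\le\cL(W_s)-\eta\sum_t\ip{\bar G_s}{D_t}+\frac{L\eta^2}2\Big\|\sum_tD_t\Big\|_2^2 .
\]
For each $t$ in the window, Lemmas~\ref{lem:align} and~\ref{lem:window} give
\[
\E\ip{\bar G_s}{D_t}=\E\ip{\bar G_s}{\bar D_t}\ge\E\ip{\bar G_t}{\bar D_t}-2L\,\E\|W_t-W_s\|_2
\ge\tfrac1{10}\E\|\bar G_t\|_*-12\sigma a^{1-1/p}-CL\eta K .
\]
Split the run into at most $2T/K$ windows and add the inequalities. This yields
\[
\frac1T\sum_{t<T}\E\|\bar G_t\|_*\le\frac{10\Delta}{\eta T}+CL\eta K+120\sigma a^{1-1/p}.
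\]
The choice of $\eta$ and the bound $K\le2\Lambda m/r$ give \eqref{eq:main}.

The memory and rank claims follow from the algorithm and (T3). By \eqref{eq:weights}, an iteration uses $1+\E N\le6B/\Lambda$ samples in expectation.

To count products, consider one call of \textsc{Rotate} and let $\theta=\tau\|G_j\|_2$. The operator has spectrum in $[1,(1+\theta)^2]$. By (T3), the solver takes at most $1+4g(\theta)\ln B$ steps, where
\[
g(\theta)=\frac1{\ln(1+1/\theta)}=\int_0^1\theta^u(1+\theta)^{1-u}\,du .
\]
The integral shows that $g$ is concave and increasing. By \eqref{eq:tau} and $\tau\sigma\le\sqrt a$, we have $\E\theta\le3\sqrt a\le a^{1/4}$. Jensen's inequality gives $\E g(\theta)\le4/\ln(B/m)$. So a call takes at most $1+16\kappa$ steps, and $O(\kappa r)$ products, in expectation. The length $N$ is independent of $\tau$ and of the samples, and the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
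Since $p/(p-1)\ge2$, we have $B\ge400^2m$. The second term of \eqref{eq:main} is at most $0.3\epsilon$. For a large enough constant $C'$, the choice $T=\lceil C'KL\Delta/\epsilon^2\rceil$ satisfies $T\ge K$ and makes the first term at most $0.7\epsilon$. When we multiply $T$ by the cost of an iteration, $\Lambda$ cancels. The bounds on $\kappa$ follow from $\kappa=1+\ln m/\ln(B/m)$.
\end{proof}

\subsection{Lower Bound Proofs}

Let $\mu=m-1$. We split $W$ into its first $\mu$ rows $Y\in\R^{\mu\times n}$ and its last row $z\in\R^n$. For $O\in\R^{\mu\times n}$ with orthonormal rows and a constant $b\ge1$, define the saturated correlation
\[
\chi_O(Y)=\frac b\mu\ip O{[R(Y/b)]}=\frac b{2\mu}\ip{J(O)}{R(Y/b)} .
\]

\begin{lemma}\label{lem:chi}
The function $\chi_O$ has the following properties.
\begin{enumerate}
\item[(i)] $\|\nabla\chi_O\|_2\le1/\mu$ and $|\nabla^2\chi_O[E,E']|\le2\|E\|_2\|E'\|_2$.
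\item[(ii)] $\|\nabla\chi_O(Y)-O/\mu\|_*\le2\|Y\|_*/(\mu b)$, and $\chi_O(\alpha O)=\alpha/(1+\alpha^2/b^2)$.
\item[(iii)] If $\rank(Y-Y')\le r$, then $|\chi_O(Y)-\chi_O(Y')|\le2br/\mu$.
\item[(iv)] For fixed $Y$ and Haar distributed $O$, $\Prob(\chi_O(Y)>1/4)\le e^{-\zeta\mu n}$, where $\zeta=1/(24b^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $R=R(Y/b)$, the first two derivatives are
\[
\frac1{2\mu}\ip{J(O)}{RJ(E)R}\quad\text{and}\quad
\frac1{2\mu b}\ip{J(O)}{RJ(E)RJ(E')R+RJ(E')RJ(E)R}.
\]
They are bounded by $\|E\|_*/\mu$ and $2\|E\|_\F\|E'\|_\F/(\mu b)$, which proves (i). The first part of (ii) follows from $RJR-J=(R-I)JR+J(R-I)$, with $J=J(E)$, and from $\|R-I\|_*\le2\|Y\|_*/b$. The second part follows from \eqref{eq:R}. For (iii), the resolvent identity shows that $R(Y/b)-R(Y'/b)$ has rank at most $2r$, and its norm is at most $2$.

For (iv), write a Gaussian $\mu\times n$ matrix as $\Xi=(\Xi\Xi^\top)^{1/2}O$. The two factors are independent and $O$ is Haar, so $\E[\Xi\mid O]=hO$ with $h=\E\|\Xi\|_*/\mu$. We have $\E\|\Xi\|_\F^2=\mu n$ and $\E\|\Xi\|_{S_4}^4=\mu n(\mu+n+1)\le3\mu n^2$. H\"older's inequality then gives $h^2\ge n/3$. By Jensen's inequality, $\E e^{\lambda\ip OX}\le e^{3\lambda^2\|X\|_\F^2/(2n)}$ for every fixed $X$ and $\lambda$. Apply the Chernoff bound at level $\mu/(4b)$ with $X=[R]$, for which $\|X\|_\F^2\le\mu/4$.
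\end{proof}

\paragraph{The Hard Function.} Fix two smooth nondecreasing functions on $\R$. The function $\psi$ equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. The function $\varphi$ equals $0$ on $(-\infty,-9]$, is constant on $[9,\infty)$, and satisfies $\varphi'\le4$ with equality on $[-8,8]$. Thus $0\le\varphi\le72$. Let $\alpha_0=4+72\sup\psi'$, and fix $b$ so large that
\begin{equation}\label{eq:b}
\frac{2\alpha_0(\alpha_0+1)}b+\frac{\alpha_0^3}{b^2}\le\frac34 .
\end{equation}

For $1\le k\le n$, let $z_1,\dots,z_k$ be disjoint blocks of $z$, each of length $d=\lfloor n/k\rfloor$. Draw independent Haar matrices $O_1,\dots,O_k$ and independent uniform unit vectors $e_1,\dots,e_k\in\R^d$. Put
\[
x_j=\chi_{O_j}(Y),\qquad \delta_j=\|z_j-4e_j\|^2,\qquad \psi_j=\psi(\delta_j),\qquad \Theta_j=\psi_j\prod_{i<j}(1-\psi_i),
\]
and, for a constant $M$ chosen below,
\[
g_j=\varphi(x_j)+\psi(x_j)\varphi(\ip{e_j}{z_j}),\qquad
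f(W)=\frac{\|Y\|_\F^2}{2\mu}+\frac{\|z\|^2}2+M\sum_{j=1}^k\varphi(\delta_j)-\sum_{j=1}^k\Theta_jg_j .
\]
Each block $z_j$ has a hidden well at $4e_j$, and $\Theta_j$ selects the first block outside its well. The term $g_j$ pulls $Y$ towards $O_j$. It reveals $e_j$ only when $x_j>1/2$.

\begin{lemma}\label{lem:hard}
There are absolute constants $M$ and $L_0$ such that $f$ satisfies Assumption~\ref{as:smooth} with smoothness $L_0$ and $f(0)-\inf f\le Ck$. Moreover, $\|\nabla f(W)\|_*\le1/4$ implies $\delta_k<1/2$.
\end{lemma}

\begin{proof}
\emph{The selector.} For $u\in[-1,1]^k$ let $\Theta_u=\sum_ju_j\Theta_j$. We claim that
\begin{equation}\label{eq:selector}
\|\nabla_z\Theta_u\|\le C,\qquad\|\nabla_z^2\Theta_u\|_2\le C .
\end{equation}
Consider independent trials with success probabilities $\psi_i$. Then $\Theta_j$ is the probability that the first success occurs at $j$, so $\sum_j\Theta_j\le1$. As a function of $(\psi_i)$, $\Theta_u$ is multilinear, and
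\[
|\partial_i\Theta_u|\le2\prod_{s<i}(1-\psi_s),\qquad
|\partial_i\partial_l\Theta_u|\le4\prod_{s<l,\ s\ne i}(1-\psi_s)\quad(i<l).
\]
Each $\psi_i$ is a nonnegative function of $z_i$ with bounded Hessian, so $\|\nabla\psi_i\|^2\le C\psi_i$. The blocks are disjoint, and hence $\|\nabla\Theta_u\|^2\le C\sum_i\Theta_i\le C$. The diagonal blocks of the Hessian are $\partial_i\Theta_u\,\nabla^2\psi_i$, which are bounded. Its off-diagonal part has squared Frobenius norm at most
\[
C\sum_{i<l}\psi_i\psi_l\prod_{s<l,\ s\ne i}(1-\psi_s)\le C,
\]
because the summand is the probability that the first two successes occur at $i$ and $l$. This proves \eqref{eq:selector}.

\emph{Smoothness and gap.} By Lemma~\ref{lem:chi}(i), each $g_j$ is bounded, and so are its first two derivatives along directions of spectral norm one. Choosing signs in \eqref{eq:selector} gives $\sum_j|\ip{\nabla\Theta_j}E|\le C\|E\|_2$. By the product rule, the first two derivatives of $\sum_j\Theta_jg_j$ along such directions are bounded by an absolute constant $C_1$. Set $M=C_1+2$. The Hessian of $\sum_j\varphi(\delta_j)$ is block diagonal with bounded blocks, and $\|E\|_\F^2\le\mu\|E\|_2^2$ for $E\in\R^{\mu\times n}$. This proves smoothness. For the gap, $f(0)\le72Mk$ and $f\ge-144$.

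\emph{Stationary points.} Suppose $\|\nabla f(W)\|_*\le1/4$. The same bound then holds for $\nabla_Yf$ and for every $\nabla_{z_j}f$. If $\delta_j\in[1/2,1]$, the gradient of $M\varphi(\delta_j)$ has norm at least $4M$, while the rest of $\nabla_{z_j}f$ has norm at most $5+C_1$. This is impossible, so every $\delta_j$ is below $1/2$ or above $1$.

Suppose some $\delta_j$ exceeds $1$, and take the first such $j$. Near $W$ we have $\sum_i\Theta_ig_i=g_j$. Therefore
\[
\nabla_Yf=Y/\mu-\alpha\nabla\chi_{O_j}(Y),\qquad \alpha=\varphi'(x_j)+\psi'(x_j)\varphi(\ip{e_j}{z_j})\in[0,\alpha_0].
\]
Lemma~\ref{lem:chi}(i) gives $\|Y\|_*/\mu\le\alpha_0+1$. Part (ii) then gives
\[
\|Y-\alpha O_j\|_*/\mu\le\tfrac14+2\alpha_0(\alpha_0+1)/b .
\]
By part (i), the left side bounds $|x_j-\chi_{O_j}(\alpha O_j)|$. With part (ii) and \eqref{eq:b}, we obtain $|x_j-\alpha|\le1$. In particular $x_j\ge-1$. If $x_j<1$, then $\alpha\ge4$, which is a contradiction. Hence $\psi(x_j)=1$. With $y=\ip{e_j}{z_j}$,
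\[
\nabla_{z_j}f=z_j-\varphi'(y)e_j+2M\varphi'(\delta_j)(z_j-4e_j).
\]
If $|y|\le8$, this equals $(1+2M\varphi'(\delta_j))(z_j-4e_j)$, whose norm exceeds $1$. If $|y|>8$, then $\delta_j>9$, and the component along $e_j$ exceeds $4$ in absolute value. Both cases are impossible. So every $\delta_j$ is below $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Oracle and scaling.} Let $\nu=\sigma/(16\epsilon)$. For a Gaussian matrix $\Xi\in\R^{\mu\times n}$ and independent standard normal $\xi_1,\dots,\xi_k$, define the sample loss
\[
f(W,\xi)=f(W)+\frac\nu{\sqrt{2\mu n}}\ip\Xi Y-c_0\nu\sum_j\xi_j\Theta_j .
\]
Averaging the square of the first bound in \eqref{eq:selector} over random signs gives $\sum_j\|\nabla\Theta_j\|^2\le C$. For a small constant $c_0$, the sample gradient therefore has Frobenius variance at most $\nu^2$. Set
\[
\cL(W,\xi)=\frac{L_0(16\epsilon)^2}L\,f\Big(\frac{LW}{16\epsilon L_0},\xi\Big),\qquad k=\Big\lfloor\frac{c_1L\Delta}{\epsilon^2}\Big\rfloor .
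\]
For a small constant $c_1$, this problem satisfies both assumptions. The bound $\|\nabla\cL\|_*\le4\epsilon$ corresponds to $\|\nabla f\|_*\le1/4$, and we call such a point \emph{stationary}. From now on we work with $f$. By the choice of $c$ and $C$ in the theorem, we may assume that $k\ge1$, and that $\nu$ and $d/\ln(km\nu)$ exceed any prescribed absolute constant.

\emph{Revealing the links in order.} For $0\le i\le k$, define $f^{[i]}(W,\xi)$ from $f(W,\xi)$ by two changes. Replace $\delta_j$ by the constant $9$ for all $j>i$. If $i<k$, also replace $g_{i+1}$ by $\varphi(x_{i+1})$. Then $\Theta_j=0$ for $j>i+1$, so $f^{[i]}$ involves only $e_1,\dots,e_i$ and $O_1,\dots,O_{i+1}$. Its sample gradient equals that of $f$ at every point where $x_{i+1}\le1/2$ and $\delta_j>9$ for all $j>i$.

In each round the algorithm \emph{presents} a point. This is the location of its new sample, or $0$ if it reuses an old one. It presents its output in one further round, and $0$ in all later rounds.

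Consider a modified oracle with a counter $i$, initially $0$. If $i<k$ and the presented point has $x_{i+1}>1/2$, the oracle raises $i$ by one. It then draws the new sample, if there is one, from $f^{[i]}$. Let $t_j$ be the round in which the counter reaches $j$, and let $t_0=1$.

Call a round \emph{lucky} if, with $i$ the counter at its start, the presented point has $x_j>1/4$ for some $j\ge i+2$, or $\delta_j\le9$ for some $j\ge i+1$. The corresponding $O_j$ and $e_j$ have not yet been used, so they are independent of the point. The inequality $\delta_j\le9$ forces $\ip{e_j}{z_j}\ge(\|z_j\|^2+7)/8>\|z_j\|/2$. By the spherical cap bound, this has probability at most $e^{-d/8}$. With Lemma~\ref{lem:chi}(iv), the probability of a lucky round among the first $km^2\nu^2$ rounds is at most
\begin{equation}\label{eq:lucky}
k^2m^2\nu^2\big(e^{-\zeta\mu n}+e^{-d/8}\big)\le\tfrac18 .
\end{equation}
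Until a lucky round occurs, the modified oracle and the true oracle give the same answers. By Lemma~\ref{lem:hard}, a round that is not lucky can present a stationary point only if it comes after round $t_k$. It remains to bound $t_k$ under the modified oracle.

\emph{The cost of one link.} Let $q=\lfloor c_2\mu^2\nu^2\rfloor\ge2$, with $c_2$ a small constant. Call link $j$ \emph{short} if $t_{j-1}<\infty$ and $t_j\le t_{j-1}+q$. We claim that this has probability at most $1/8$.

Condition on everything up to the moment when the counter reaches $j-1$. This includes the algorithm's random seed, all earlier samples, and $O_i,e_i$ for $i<j$. The matrix $O_j$ is still Haar. Answer the next $q$ products with the counter frozen at $j-1$. Let $\mathcal E$ be the event that the current point, or one of the next $q$ points, has $x_j>1/2$. The frozen run agrees with the actual run until the counter moves, so a short link implies $\mathcal E$.

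Let $\Prob$ be the joint law of $O_j$ and the frozen transcript. Let $\Prob_0$ be the same law when the samples are generated with $x_j$ replaced by $0$. Under $\Prob_0$ the transcript is independent of $O_j$, and so
\[
\Prob_0(\mathcal E)\le(q+1)e^{-\zeta\mu n}\le e^{-\zeta\mu n/2}.
\]

In $f^{[j-1]}$, the matrix $O_j$ enters only through the term $-\Theta_j(z)\,(\varphi(x_j)+c_0\nu\xi_j)$. Add to the transcript, for each new sample, the scalar $\varphi(x_j)+c_0\nu\xi_j$ and all the other $\xi_i$. These determine the last row of the sample. They cost divergence at most $72^2/(2c_0^2\nu^2)$.

The first $\mu$ rows of a new sample are independent of these scalars. They have independent normal entries of variance $s^2=\nu^2/(2\mu n)$. Their means under the two laws differ by a matrix $E$, and $\|E\|_2\le4/\mu$ by Lemma~\ref{lem:chi}(i). Suppose that these rows have already been multiplied by left vectors spanning $\mathcal A$ and right vectors spanning $\mathcal B$. A new right vector $v$ may be taken of unit length and orthogonal to $\mathcal B$. The only new part of the answer is its projection onto $\mathcal A^\perp$. This measurement is orthogonal to all earlier ones. Given the past, it is therefore normal with covariance $s^2I$ on $\mathcal A^\perp$, and its two means differ by at most $\|Ev\|\le4/\mu$. Left vectors are handled in the same way. So one product costs divergence at most $(4/\mu)^2/(2s^2)=16n/(\mu\nu^2)$. Products with the samples on which we conditioned cost nothing.

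Since $n\ge\mu$, the chain rule gives $\mathrm{KL}(\Prob\|\Prob_0)\le Cqn/(\mu\nu^2)\le Cc_2\mu n$. By (T5),
\[
\Prob(\mathcal E)\le\frac{2(Cc_2\mu n+\ln2)}{\zeta\mu n}\le\frac18
\]
for small $c_2$, because $\mu n\ge d$ is large. This proves the claim.

\emph{Part (a).} Let $Q=\lfloor kq/2\rfloor$. If $t_k\le Q$, at least $k/2$ links are short. By Markov's inequality this has probability at most $1/4$. With \eqref{eq:lucky}, the probability that the true run presents a stationary point in its first $Q+1$ rounds is at most $3/8$.

Suppose the algorithm used at most $Q/4$ products in expectation on every problem. Two applications of Markov's inequality show that, with probability at least $1/2$, it would use at most $Q$ products and output a stationary point. This is a contradiction. Since $Q\ge c\,m^2L\Delta\sigma^2\epsilon^{-4}$, part (a) follows.

\emph{Part (b).} Remove the noise, present the iterates in order, and let the modified oracle return the whole gradient of $f^{[i]}$. The bound \eqref{eq:lucky} is unchanged. Suppose that $T<k\mu/(8br)$ and that none of the $T+1$ rounds is lucky. In round $t_{j-1}$ we have $x_j\le1/4$. For $j=1$ this holds because $W_0=0$, and for $j\ge2$ because that round is not lucky. By Lemma~\ref{lem:chi}(iii), an update changes $x_j$ by at most $2br/\mu$. Hence $t_j-t_{j-1}\ge\mu/(8br)$ for every link completed in the run, and the counter does not reach $k$.

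With probability at least $7/8$, every iterate therefore has $\|\nabla\cL(W_t)\|_*>4\epsilon$. So $\E\min_{t\le T}\|\nabla\cL(W_t)\|_*>\epsilon$ for some choice of the $O_j$ and $e_j$. This proves that $T\ge k\mu/(8br)\ge c\,(m/r)L\Delta\epsilon^{-2}$ is necessary.
\end{proof}

\end{document}
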